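# Optimal Shrinkage for Hidden Path Reconstruction in High-Dimensional Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a $p$-dimensional Gaussian time series whose covariance matrix switches according to a hidden Markov chain, with $p$ proportional to the sample size $T$. The state covariance matrices are inverse Wishart perturbations of an unknown baseline matrix. We find the sharp exponent of the smallest attainable number of wrongly reconstructed states, and the sharp threshold for recovering the whole path. For a well-conditioned baseline with unknown eigenvectors, the optimum is reached by nonlinear eigenvalue shrinkage. Over all baselines, it is reached by the triangular estimator of James and Stein, also when $p>T$. Linearly invariant methods, which include the EM algorithm without shrinkage, are strictly worse. The upper bounds come from a polynomial-time Viterbi iteration that needs neither an oracle nor a good starting value.

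**Keywords:** High-dimensional time series, Covariance shrinkage, Exact recovery, Viterbi algorithm

## 1 Introduction

In a hidden Markov model for asset returns, the regimes differ mainly through their covariance matrices. Reconstructing the regimes requires inverting estimates of these matrices, which is unstable in high dimension. Fiecas, Franke, von Sachs and Tadjuidje [7] therefore inserted linear shrinkage into the EM algorithm. In their experiments this turned a wildly oscillating reconstruction into a useful one. Their theory, however, assumes that an oracle supplies the states, and it measures only the error of the covariance estimates.

This leaves three questions. When can the path be recovered at all? Is shrinkage necessary for that purpose, or only numerically convenient? Which shrinkage is best? We answer them, with sharp constants, in the conjugate random effects version of the model.

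Let $S_t\in\{1,\dots,K\}$ be a Markov chain with transition probabilities $a_{kl}$. We observe

$$X_t=\Sigma_{S_t}^{1/2}\xi_t,\quad t=1,\dots,T,\qquad \Sigma_k^{-1}\sim \mathrm{Wishart}_p(\nu+p+1,\ \Sigma^{-1}/\nu), \tag{1}$$

where the $\xi_t$ are standard Gaussian, and the chain, the $\xi_t$ and the $\Sigma_k$ are all independent. The *baseline* $\Sigma=\mathbb E\Sigma_k$ is an unknown parameter, and the integer $\nu$ determines how similar the states are. This hierarchical model is classical in discriminant analysis [9]. We put

$$\varepsilon=T/\nu,\qquad n=\varepsilon^2T,$$

and assume the following throughout.

**A0)** The chain is stationary. The number $K\ge2$ and the stationary law $\pi$ are fixed, and all $\pi_k>0$. For a constant $a_0>0$ and a switching rate $\delta=\delta_T\le1$, we have $a_{kk}\ge a_0$, and $a_0\delta\le a_{kl}\le\delta/a_0$ for $k\ne l$.

**A1)** $p/T\to c\in(0,\infty)$, $n\to\infty$ and $n+\log T=o(T\delta)$.

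Our procedures may use $K,\pi,\nu$ and $\delta$, but none of the matrices $\Sigma,\Sigma_1,\dots,\Sigma_K$. Risks are averaged over the chain and over the $\Sigma_k$.

Sharp recovery thresholds are known for states that differ in their means. Ndaoud [19] treated independent labels. The closest result to ours is that of Kaddouri and Ndaoud [13], for two symmetric Markov states with isotropic noise. They showed that the threshold depends on $\log(T\delta)$, and the same quantity appears below. Unknown covariance matrices are allowed by Chen and Zhang [2], Davis, Díaz and Wang [6] and Huang and Gu [11], but their guarantees require separated means.

For groups that differ only in covariance, Couillet and Benaych-Georges [5] and Kammoun and Couillet [14] analyzed particular kernel methods. Our use of squared inner products goes back to that work. Städler and Mukherjee [23] proposed sparse penalties for high-dimensional hidden Markov models, and Robinson and Latimer [21] optimized shrinkage for testing a mean. To our knowledge, the optimal error was not known for covariance switching around an unknown baseline, even with independent labels.

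Section 2 introduces the shrinkage estimators and states the main theorem. Section 3 gives the algorithm, and Section 4 compares the constants. The proofs follow the references.

## 2 Shrinkage Estimation for the Whitened Gram Matrix

### 2.1 Defining the oracle matrices

Let $X$ be the $T\times p$ data matrix. We write $\tau=T^{-1}\operatorname{tr}$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator norm and the unscaled Frobenius norm. Scalars stand for multiples of the identity.

If $\Sigma$ were known, we could form

$$W=X\Sigma^{-1}X'/T,\qquad A=W-\tau(W),\qquad B=A^2-A-\tau(A^2).$$

Lemma 7 below shows that, to leading order, the evidence about $S_t$ lies in the squared entries $A_{ts}^2$ and in $B_{tt}$. We therefore look for feasible substitutes for $A$ and $B$.

Call a path *regular* if its state frequencies $\hat\pi_k$ are within $\{(n+\log T)/(T\delta)\}^{1/4}$ of $\pi_k$. An event is *negligible* if, for every $C$, its probability is eventually below $e^{-C(n+\log T)}$. Its complement has *overwhelming probability*. We write $\zeta=\bar o(a)$ if $\{|\zeta|>\eta a\}$ is negligible for every $\eta>0$, conditionally on $S=\sigma$ and uniformly over regular paths $\sigma$.

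Let $M,N$ be symmetric $T\times T$ functions of $X$ with trace zero. Suppose they are *equivariant*: $M(UX)=UM(X)U'$ for orthogonal $U$, and likewise for $N$. We call $(M,N)$ a *calibrated pair with constants* $(\alpha,\beta)$ if $\|M\|$ and $\|N\|$ are bounded with overwhelming probability, and

$$\tau(M^2),\ \tau(MA)=\alpha+\bar o(1),\qquad \tau(N^2),\ \tau(NB)=\beta+\bar o(1). \tag{2}$$

The oracle pair $(A,B)$ has constants $(c,c^2)$.

### 2.2 Feasible estimators and their asymptotics

For eigenvalue shrinkage we use the usual condition.

**B1)** The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to a law $H$.

The spectral distribution of $Y=XX'/T$ then converges to the generalized Marchenko–Pastur law $F$. This law has compact support, mass $(1-c)_+$ at zero, and a continuous density on $(0,\infty)$. The function

$$\psi(\lambda)=\int\frac{y}{\lambda-y}\,dF(y)$$

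has continuous boundary values $u+iv$ on $(0,\infty)$, and $v\ne0$ wherever the density is positive [22]. Define

$$m_1=1+2u,\quad m_2=2u+3u^2-v^2\quad\text{on }(0,\infty),\qquad m_1(0)=-c,\quad m_2(0)=c^2,$$

and put $\alpha_H=\int m_1^2dF$ and $\beta_H=\int m_2^2dF$.

**Lemma 1** *Under B1), $m_1,m_2\in L^\infty(F)$, and for continuous $f$,*

$$\tau(f(Y)A)=\int fm_1\,dF+\bar o(1),\qquad \tau(f(Y)B)=\int fm_2\,dF+\bar o(1).$$

*Moreover,*

$$\int\frac{\lambda\,m_j(y)}{\lambda-y}dF(y)=\psi(\lambda)^j(1+\psi(\lambda)),\quad j=1,2, \tag{3}$$

$$\alpha_H=\frac{1-(1-c)_+^3}{3}+\frac43\int v^2dF. \tag{4}$$

The function $m_1$ is known. Replacing each positive sample eigenvalue $y$ by $y/(c+m_1(y))$ is the nonlinear shrinkage of Ledoit and Péché [16] and Ledoit and Wolf [17] for Stein's loss. The second function $m_2$ is needed when the states are not equally frequent.

We use four constructions.

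*Nonlinear shrinkage of degree $d\ge1$.* Let $\hat\psi(\lambda)=\tau(Y(\lambda-Y)^{-1})$. Let $M$ be the polynomial in $Y$ of degree at most $d$ for which $\tau(MY^i)$ equals the coefficient of $\lambda^{-i}$ in $\hat\psi(1+\hat\psi)$, for $0\le i\le d$. Define $N$ in the same way from $\hat\psi^2(1+\hat\psi)$. This does not use $H$.

*Triangular shrinkage.* Let $q_1,\dots,q_r$, $r=p\wedge T$, be the Gram–Schmidt orthonormalization of the first $r$ columns of $X$. Let $M$ and $N$ be

$$\sum_{j\le r}\frac{T+p+1-2j}{T}q_jq_j'\qquad\text{and}\qquad\sum_{j\le r}\frac{3j^2-2jT-p^2}{T^2}q_jq_j',$$

centred to have trace zero. For $p\le T$, the first sum is $X\hat\Sigma^{-1}X'/T$, where $\hat\Sigma$ is the covariance estimator of James and Stein [12].

*No shrinkage.* For $c<1$, let $M=X(X'X)^{-1}X'-p/T$ and $N=-(p/T)M$.

*Linear shrinkage.* For $\kappa>0$ put $f(y)=y/(y+\kappa)$, so that $f(Y)=X(X'X/T+\kappa)^{-1}X'/T$. Let $\hat q$ and $\hat s^2$ be the mean and variance of the eigenvalues of $f(Y)$. Take $M=\hat q(1-\hat q)\hat s^{-2}(f(Y)-\hat q)$ and $N=-\hat qM$.

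**Lemma 2** *These pairs are calibrated, with the following constants.*

*a) Under B1), nonlinear shrinkage has constants $(\alpha_d,\beta_d)$, where $\alpha_d>0$ and $(\alpha_d,\beta_d)\to(\alpha_H,\beta_H)$ as $d\to\infty$.*

*b) For every $\Sigma$, and with $\bar c=c\wedge1$, triangular shrinkage has*

$$\alpha_{JS}=\bar c-\bar c^2+\tfrac13\bar c^3,\qquad \beta_{JS}=\tfrac43\bar c^3-2\bar c^4+\tfrac45\bar c^5 .$$

*c) For every $\Sigma$, the pair without shrinkage has $\alpha_0=c(1-c)$ and $\beta_0=c^3(1-c)$.*

*d) Under B1), linear shrinkage has $\alpha=q^2(1-q)^2/s^2$ and $\beta=q^2\alpha$, where $q$ and $s^2$ are the mean and variance of $f$ under $F$.*

### 2.3 The optimal error and the threshold for exact recovery

Let $\ell(\hat S,S)$ be the number of times at which $\hat S_t\ne S_t$, minimized over relabellings of the states. Put

$$I_{kl}(\alpha,\beta)=\frac n{16}\Big\{\alpha^2\big[\pi_k+\pi_l-(\pi_k-\pi_l)^2\big]+\beta(\pi_k-\pi_l)^2\Big\},\qquad I(\alpha,\beta)=\min_{k\ne l}I_{kl}(\alpha,\beta).$$

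Rules may be randomized. A rule is *linearly invariant* if it is unchanged by $X\mapsto Xg$ for every invertible $g$.

**Theorem 1** *Assume A0) and A1), and consider one of the following problems.*

*a) The baseline ranges over $\{O\Sigma O':O\text{ orthogonal}\}$, where $\Sigma$ satisfies B1). All rules are allowed, and $I=I(\alpha_H,\beta_H)$.*

*b) The baseline ranges over all positive definite matrices. All rules are allowed, and $I=I(\alpha_{JS},\beta_{JS})$.*

*c) The baseline is arbitrary and $c<1$. Only linearly invariant rules are allowed, and $I=I(\alpha_0,\beta_0)$.*

*Then*

$$\inf_{\hat S}\ \sup_{\text{baseline}}\ \mathbb E\,\ell(\hat S,S)=T\delta\,e^{-(1+o(1))I}. \tag{5}$$

*Furthermore, let $\eta>0$ be fixed.*

*i) If $I\ge(1+\eta)\log(T\delta)$, Algorithm 1 satisfies $\mathbb P(\ell(\hat S,S)=0)\to1$ uniformly in the baseline. It uses the pair in the corresponding part of Lemma 2, with a sufficiently large fixed $d$ in a).*

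*ii) If $I\le(1-\eta)\log(T\delta)$, then $\sup_{\hat S}\inf_{\text{baseline}}\mathbb P(\ell(\hat S,S)=0)\to0$.*

The lower bound in a) holds even though the eigenvalues of the baseline are known there. The algorithm does not use them.

For $c<1$ we have $\alpha_{JS}-\alpha_0=c^3/3>0$ and $\beta_{JS}-\beta_0=c^3(\frac13-c+\frac45c^2)>0$. Hence there is a range of $\nu$ in which shrinkage recovers the path for every baseline, while every linearly invariant rule fails for every baseline. One such rule is EM with sample covariance matrices, started from labels chosen independently of the data and followed by Viterbi decoding. For $p\ge T$, almost all $X$ lie in one orbit, so linearly invariant rules carry no information.

Above the threshold, the oracle of [7] is no longer needed. With probability tending to one, any estimator of the $\Sigma_k$ or $a_{kl}$ computed from $\hat S$ equals, up to labelling, the one computed from $S$.

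## 3 Hidden Path Reconstruction

Given a calibrated pair, let $G$ be the matrix $(M_{st}^2)$ with its row and column means removed. Put

$$\Theta=\tau(M^2)^2(\operatorname{diag}\pi-\pi\pi')+\tau(N^2)\pi\pi'.$$

For a provisional path $\sigma$, the score of state $k$ at time $t$ is

$$\Lambda_t(k;\sigma)=\frac{\varepsilon T}2\Big(\sum_{s:\sigma_s=k}G_{ts}+\pi_kN_{tt}\Big)+\frac n2\Big((\Theta\pi)_k-\frac{\Theta_{kk}}2\Big). \tag{6}$$

It takes the place of the log emission density.

**Algorithm 1** Shrinkage Viterbi iteration

1. Let $\tilde G$ be the Frobenius projection of $G$ onto the positive semidefinite matrices with diagonal entries at most $3\varepsilon\tau(M^2)^2/T$.
2. Cluster the rows of $\tilde G$ by $K$-means, with the centres restricted to be rows. Label the clusters so that their sizes are ordered like the $\pi_k$. This gives $\sigma^{(0)}$.
3. Use the Viterbi recursion to find a maximizer $\sigma^{(i+1)}$ of
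$$\sigma\mapsto\sum_t\Lambda_t(\sigma_t;\sigma^{(i)})-\log(1/\delta)\,\#\{t:\sigma_t\ne\sigma_{t+1}\}.$$
4. Return the path $\hat S$ obtained after $\lceil\log_2T\rceil+1$ repetitions of step 3.

Step 1 is a convex program whose objective need only be minimized to accuracy $o(\varepsilon^2)$. Step 2 examines at most $T^K$ choices. The running time is therefore polynomial. The analysis of step 1 follows Guédon and Vershynin [10], and that of step 3 follows the contraction scheme of [8, 19].

**Theorem 2** *For every calibrated pair with $\alpha>0$, Algorithm 1 satisfies*

$$\mathbb E\,\ell(\hat S,S)\le T\delta\,e^{-(1+o(1))I(\alpha,\beta)}.$$

## 4 Numerical Comparison of the Constants

Suppose that all $\pi_k=1/K$. The squared distance $p^{-1}\|\Sigma^{-1/2}(\Sigma_k-\Sigma_l)\Sigma^{-1/2}\|_F^2$ is asymptotic to $\Delta^2=2p/\nu$. The threshold of Theorem 1 then reads

$$(\alpha/c)^2\,T\Delta^4=32K\log(T\delta).$$

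Thus $(\alpha/c)^2$ is the efficiency relative to a known baseline.

| $c$ | 0.25 | 0.5 | 0.75 | 0.9 | 1 | 2 |
|---|---|---|---|---|---|---|
| Best linearly invariant rule | 0.563 | 0.250 | 0.063 | 0.010 | 0 | 0 |
| Best rule, worst baseline | 0.594 | 0.340 | 0.191 | 0.137 | 0.111 | 0.028 |

Table 1: Efficiencies computed from Lemma 2, with $p=cT$.

By (4), the efficiency under B1) is strictly above the second row.

Lemma 2 d) suggests a way to choose a linear shrinkage weight for path reconstruction: maximize the observable quantity $\hat q(1-\hat q)/\hat s$. The resulting $\alpha$ equals $\alpha_H$ times the squared correlation of $f$ and $m_1$ under $F$. Here shrinkage acts on the pooled covariance matrix. We make no claim about the convergence of the statewise EM iteration of [7].

## Proofs and Technical Lemmas

The positive constants $C$ and $c_0$ may change from line to line. By A1), $\varepsilon\to0$, $\varepsilon\sqrt T\to\infty$ and $n+\log T=o(\varepsilon T)$.

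Since $a_{kl}\ge a_0\delta\pi_l$ for all $k,l$, the chain has mixing time $O(1/\delta)$. Hence $\mathbb P(|\hat\pi_k-\pi_k|>x)\le2e^{-c_0x^2T\delta}$ by [20], and $S$ is regular with overwhelming probability.

Fix a regular path $\sigma$, with $T_k$ visits to state $k$. Let $P_k$ be the coordinate projection onto these times, and put $D_k=P_k-\hat\pi_k$. A *block scalar* is a bounded linear combination of the $P_k$.

Write $Z=Xg^{-1}$, where $g'g=\Sigma$ and $g$ is upper triangular with positive diagonal. Then $W=ZZ'/T$. Integrating out the $\Sigma_k$ shows that the law $\mathbb P_\sigma$ of $Z$ given $S=\sigma$ has density

$$\prod_k\gamma(T_k)\det(1+\varepsilon W_k)^{-(\nu+p+1+T_k)/2},\qquad \frac{\gamma(m+1)}{\gamma(m)}\propto\frac{\Gamma((\nu+p+2+m)/2)}{\Gamma((\nu+2+m)/2)}. \tag{7}$$

Here $W_k$ is the $k$th diagonal block of $W$, and the proportionality factor does not depend on $m$. This law is invariant under $Z\mapsto UZ$ for $U$ in the *block group* $\prod_kSO(T_k)$.

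Let $\mathbb P_0$ be the law under which $Z$ has independent standard Gaussian entries. Let $\mathcal N=\{\|W\|\le C_0\}$, with $C_0$ large. We write $\zeta\Rightarrow a$ if, for each $\eta>0$, there is a $c_0$ such that eventually

$$\mathbb P_0(|\zeta-a|>\eta,\ \mathcal N)\le e^{-c_0T^2}.$$

We use two standard concentration facts.

**(H)** Let $U$ be Haar distributed on a product of groups $SO(m_i)$ with all $m_i\ge m\ge3$. If $\varphi$ is $L$-Lipschitz for $\|\cdot\|_F$, then $\mathbb P(|\varphi-\mathbb E\varphi|>x)\le2e^{-c_0mx^2/L^2}$, with $c_0$ universal [18, Theorem 5.17].

**(G)** Under $\mathbb P_0$, the normalized trace of a polynomial in $W$, in $Y$ (under B1)), and in bounded deterministic matrices has variance $O(T^{-2})$, by the Poincaré inequality. It is $C/T$-Lipschitz in $Z$ on the convex set $\mathcal N$. If its mean converges, Gaussian concentration for a Lipschitz extension therefore gives convergence in the sense $\Rightarrow$.

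In particular, the Marchenko–Pastur moments give $\tau(W),\tau(A^2),\tau(A^3)\Rightarrow c$, $\tau(AB)\Rightarrow0$ and $\tau(B^2)\Rightarrow c^2$.

Finally, let $V$ be a statistic such that $V(UZ)$ is determined by the orthogonal matrix $U$ and by $V(Z)$. Two *replicas* $Z^{(1)},Z^{(2)}$ are conditionally independent copies of $Z$ given $V$. Their joint law is invariant under simultaneous block rotations, and under all simultaneous rotations in the case of $\mathbb P_0$. For replicas, $\mathcal N$ refers to both copies.

**Lemma 3** *The following statements hold for functions of $Z$ or of two replicas.*

*a) $\mathcal N$ has overwhelming probability, and $\zeta\Rightarrow a$ implies $\zeta=a+\bar o(1)$.*

*b) Let the $a_i$ be symmetric, traceless, equivariant and bounded with overwhelming probability, and let the $b_i$ be block scalars. For $m\le3$,*

$$\tau(a_1b_1\cdots a_mb_m)=\tau(a_1\cdots a_m)\prod_i\tau(b_i)+\bar o(1).$$

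*For $m=4$, with $\operatorname{cov}(b,b')=\tau(bb')-\tau(b)\tau(b')$, the right side has the additional terms*

$$\tau(a_1a_2)\tau(a_3a_4)\tau(b_1)\tau(b_3)\operatorname{cov}(b_2,b_4)+\tau(a_2a_3)\tau(a_4a_1)\tau(b_2)\tau(b_4)\operatorname{cov}(b_1,b_3).$$

**Proof:** a) Apply the standard bounds for extreme singular values of Gaussian matrices to the noise and to the Wishart matrices in (1). They give $\mathbb P_\sigma(\mathcal N^c)\le e^{-c_0T}$.

By (7), the density $f_\sigma=d\mathbb P_\sigma/d\mathbb P_0$ is proportional to $e^h$, where

$$h=\tfrac12\sum_k\operatorname{tr}\{TW_k-(\nu+p+1+T_k)\log(1+\varepsilon W_k)\}.$$

On $\mathcal N$ we have $|h|\le C\varepsilon T^2$. As $\mathbb P_0(\mathcal N)\ge1/2$, it follows that $f_\sigma\le e^{C\varepsilon T^2}=e^{o(T^2)}$ there. This proves the claim for $Z$.

For replicas, the density ratio is $f_\sigma(Z^{(1)})f_\sigma(Z^{(2)})/\mathbb E_0(f_\sigma\mid V)$. The denominator is below $e^{-T}$ with $\mathbb P_\sigma$-probability at most $e^{-T}$, so the same argument applies.

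b) Under $\mathbb P_0$ we may conjugate all the $a_i$ by one independent Haar rotation. Condition on the unrotated matrices, and suppose they are bounded. The displayed expressions are the mixed moments of two free families. By asymptotic freeness [4], they give the conditional mean up to $o(1)$, uniformly by a subsequence argument. The traces are $C/\sqrt T$-Lipschitz in the rotation, so (H) and a) finish the proof. ∎

**Proof of Lemma 1:** Work under $\mathbb P_0$. For $w_1,\dots,w_m\in\{W,Y\}$, Gaussian integration by parts gives

$$\mathbb E\,\tau((W-p/T)w_1\cdots w_m)=\sum_{i=1}^m\mathbb E\,\tau(w_1\cdots w_{i-1})\tau(w_i\cdots w_m)+O(1/T).$$

The expectations factorize in the limit, by (G). The limits of $\tau(Y^m)$ have generating function $1+\psi$ in the variable $\lambda^{-1}$. Apply the identity to the words $Y^m$ and $Y^mW$. The limits of $\tau((W-c)Y^m)$ and $\tau(W(W-c)Y^m)$ then have generating functions $\psi(1+\psi)$ and $(1+\psi)^2(c+\psi)$. In the limit $B=W(W-c)-(1+c)(W-c)-c$, so $\tau(BY^m)$ has generating function $\psi^2(1+\psi)$.

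We have $|\tau(f(Y)A)|\le\|A\|\tau(|f|(Y))$, and likewise for $B$. Hence the limiting functionals have bounded densities with respect to $F$, and these satisfy (3). The same inequality extends the convergence $\Rightarrow$ from polynomials to bounded piecewise continuous $f$ whose jumps are not atoms of $F$.

By Stieltjes inversion, the densities on $(0,\infty)$ are $\operatorname{Im}\{\psi^j(1+\psi)\}/\operatorname{Im}\psi=m_j$. Their values at zero follow because $W$ vanishes on the kernel of $Y$. Lemma 3 a) transfers the convergence to $\mathbb P_\sigma$.

Finally, $m_1^2-\frac43m_2-\frac23m_1-\frac13$ equals $\frac43v^2$ on $(0,\infty)$ and $-(1-c)^2/3$ at zero. Integrating, and using $\int m_jdF=0$, gives (4). ∎

**Proof of Lemma 2:** a) The limiting moment matrix is invertible, because $F$ has infinite support. By (3), the two polynomials converge coefficientwise to the $L^2(F)$ projections of $m_1$ and $m_2$ onto the polynomials of degree at most $d$. Lemma 1 gives (2), where $\alpha_d,\beta_d$ are the squared norms of these projections. They tend to $\alpha_H,\beta_H$ because polynomials are dense. Also $\alpha_d>0$, since $\int ym_1dF=\int y\,dF>0$.

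b) The vectors $q_j$ are the same for $X$ and $Z$. Complete them to an orthonormal basis. Under $\mathbb P_0$, Bartlett's decomposition represents $W$ in this basis as $\tilde W=RR'/T$. Here $R$ is upper trapezoidal and independent of the $q_j$. Its entries are independent, with $R_{jj}\sim\chi_{T-j+1}$ and standard Gaussians above the diagonal.

Put $x=j/T$ and $w(x)=(1+c-2x)1_{x<c}$. For $i<j$ we have $\mathbb E\tilde W_{ij}^2=T^{-1}\mathbb E\tilde W_{jj}$. Apart from $o(T)$ indices near $p$, this gives

$$\mathbb E\tilde W_{jj}=w(x)+o(1),\qquad \mathbb E(\tilde W^2)_{jj}=w(x)^2+xw(x)+\int_x^1w+o(1).$$

By sign symmetry, the means of $A$ and $B$ in this basis are diagonal. Their limiting entries are

$$(1-2x,\ 3x^2-2x)\quad\text{for }x<c,\qquad(-c,\ c^2)\quad\text{for }x>c. \tag{8}$$

These are also the limiting eigenvalues of $M$ and $N$. Their squares integrate over $[0,1]$ to $\alpha_{JS}$ and $\beta_{JS}$. Since $R$ is a 1-Lipschitz image of a Gaussian vector, (G) applies to $\tilde W$. Lemma 3 a) gives (2).

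c) On the kernel of $X'$, which has dimension $T-p$, the matrices $A$ and $B$ act as $-c+\bar o(1)$ and $c^2+\bar o(1)$. Both are traceless, and (2) follows.

d) Taking $\lambda=-\kappa$ in (3) gives $\int fm_1dF=q(1-q)$ and $\int fm_2dF=-q^2(1-q)$. Now apply Lemma 1. ∎

The states affect normalized traces only at order $\varepsilon$, which Lemma 3 does not resolve. We find this term by integration by parts on the orthogonal group, a standard device for matrix integrals [3].

**Lemma 4** *Let $D=\sum d_kP_k$ be a traceless block scalar. Let $M,N$ be any matrices with the properties of the $a_i$ in Lemma 3 that are functions of $Z$. Then*

$$\tau(DN)=\varepsilon\,\tau(BN)\sum_k\pi_k^2d_k+\bar o(\varepsilon),\qquad \tau(DMDM)=\varepsilon\,\tau(AM)^2\sum_k\pi_k^2d_k^2+\bar o(\varepsilon).$$

**Proof:** Include the bounds on $\|M\|$ and $\|N\|$ in $\mathcal N$, which remains rotation invariant. Let $\partial_E$ be the derivative along $Z\mapsto e^{sE}Z$, where $E$ ranges over the matrices $e_ie_j'-e_je_i'$, $i<j$. Put $\mathcal L=\sum_E(\partial_E^2+\partial_Eh\,\partial_E)$. Integration by parts on each orbit gives, for Lipschitz $\chi$,

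$$\mathbb E_\sigma\big[1_{\mathcal N}\,\chi(\varphi)\mathcal L\varphi\big]=-\mathbb E_\sigma\Big[1_{\mathcal N}\,\chi'(\varphi)\sum_E(\partial_E\varphi)^2\Big]. \tag{9}$$

We have $\partial_Eh=\frac{\varepsilon T}2\operatorname{tr}(E[A,\Xi])$, where $\Xi$ is block diagonal with blocks $(W_k-\frac{p+1+T_k}T)(1+\varepsilon W_k)^{-1}$. In operator norm,

$$\Xi=\sum_kP_k(A-\pi_k)P_k+\bar o(1).$$

If $\partial_E\varphi=\tau(EJ)$ with $J$ bounded and antisymmetric, then

$$\sum_E\partial_Eh\,\partial_E\varphi=-2\varepsilon T\,\tau(A\Xi J),\qquad\sum_E(\partial_E\varphi)^2\le C/T.$$

For our two traces, $J=[N,D]$ and $J=2[M,DMD]$. Use $\sum E^2=-(T-1)$ and $\sum EaE=a'-\operatorname{tr}a$. We obtain

$$\mathcal L\,\tau(DN)=-2T\big\{\tau(DN)-\varepsilon[\tau(A\Xi DN)-\tau(A\Xi ND)]\big\},$$

$$\mathcal L\,\tau(DMDM)=-4T\big\{\tau(DMDM)+\tau(DM)^2-\varepsilon[\tau(A\Xi DMDM)-\tau(A\Xi MDMD)]\big\}+O(1).$$

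By Lemma 3 b), the second trace in each square bracket is $\bar o(1)$. Up to $\bar o(1)$, the first traces are $\{\tau(A^2N)-\tau(AN)\}\sum\pi_k^2d_k$ and $\tau(AM)^2\sum\pi_k^2d_k^2$.

Let $\varphi$ be $\tau(DN)$ minus its claimed leading term, which is rotation invariant. Then $\mathcal L\varphi=-2T(\varphi+\rho)$, where $\rho=\bar o(\varepsilon)$ and $\rho$ is bounded on $\mathcal N$. Fix $\eta,C'>0$ and set

$$\lambda=\frac{C'(n+\log T)}{\eta\varepsilon},\qquad\chi(x)=\exp\{\lambda\min(x-2\eta\varepsilon,\eta\varepsilon)\}.$$

Since $0\le\chi'\le\lambda\chi$, identity (9) gives

$$\mathbb E_\sigma\big[1_{\mathcal N}\chi(\varphi)(\varphi+\rho-C\lambda/T^2)\big]\le0.$$

We have $\lambda/T^2=o(\varepsilon)$, so the event $|\rho|+C\lambda/T^2>\eta\varepsilon$ is negligible. It contributes $o(1)$, because $\chi\le e^{C'(n+\log T)}$. Off this event, the integrand is at least $-C$. Where $\varphi\ge3\eta\varepsilon$, it is at least $2\eta\varepsilon e^{C'(n+\log T)}$. As $C'$ is arbitrary, $\{\varphi\ge3\eta\varepsilon\}$ is negligible.

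The same holds for $-\varphi$, which proves the first assertion. That assertion gives $\tau(DM)^2=\bar o(\varepsilon)$, and the same argument then proves the second. ∎

For a calibrated pair, polarization in Lemma 4 gives the following averages over the times in state $k$. Here $e_k$ is the $k$th unit vector of $\mathbb R^K$.

$$\frac{\tau(D_kMD_jM)}{\hat\pi_k}=\varepsilon\alpha^2\pi_j(e_k-\pi)'(e_j-\pi)+\bar o(\varepsilon),\qquad\frac{\tau(D_kN)}{\hat\pi_k}=\varepsilon\beta(\pi_k-|\pi|^2)+\bar o(\varepsilon). \tag{10}$$

Define the contrast $\Phi_t(l)=\Lambda_t(l;\sigma)-\Lambda_t(\sigma_t;\sigma)$. Let $\mathbb E_U$ denote expectation after replacing $Z$ by $UZ$, with $Z$ fixed and $U$ Haar distributed on the block group. Put $h_T=\lceil\log T\rceil$.

**Lemma 5** *The following estimates hold uniformly on a block invariant event $\mathcal G$ of overwhelming probability.*

*a) Let $\sigma_t=k\ne l$. Let $\Phi^{(i)}$ be the contrasts $\Phi_t(l)$ of finitely many calibrated pairs $(M_i,N_i)$, possibly evaluated at different replicas. Put $I^{ij}=I_{kl}(\tau(M_iM_j),\tau(N_iN_j))$. For fixed real $s_i$,*

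$$\log\mathbb E_U\exp\Big(\sum_is_i\Phi^{(i)}\Big)=-4\sum_is_iI^{ii}+4\sum_{i,j}s_is_jI^{ij}+o(n).$$

*This remains true if $\pi_kN_{tt}$ is replaced by $\hat\pi_kN_{tt}$ in (6).*

*b) For every set $J$ of at most $2h_T$ times and all labels $l_t\ne\sigma_t$,*

$$\mathbb E_U\exp\Big(\tfrac12\sum_{t\in J}\Phi_t(l_t)\Big)\le e^{-|J|(I(\alpha,\beta)-o(n))}.$$

**Proof:** Let $u$ be uniform on the unit sphere of $\mathbb R^m$, $m\asymp T$. Let $Q$ be symmetric and traceless, with $\|Q\|=O(\varepsilon T)$. We first show that

$$\log\mathbb Ee^{u'Qu}=\operatorname{tr}Q^2/m^2+o(n). \tag{11}$$

The function $\chi(s)=\mathbb Ee^{su'Qu}$ is convex, at least one, and increasing for $s\ge0$. For a standard Gaussian vector $z$,

$$\log\mathbb E\chi(s|z|^2/m)=-\tfrac12\log\det(1-2sQ/m)=s^2\operatorname{tr}Q^2/m^2+O(\varepsilon^3T).$$

Jensen's inequality at $s=1$ gives the upper bound in (11). At $s=(1+\eta)^{-1}$, the expectation on the left is at most $\chi(1)+o(1)$, by the chi-squared tail bound and $\|Q\|=o(m)$. Letting $\eta\downarrow0$ gives the lower bound.

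a) Put $D=D_l-D_k$. After rotation, $\Phi_t(l)$ is a quadratic form in the uniform unit vector $u_t=U'e_t$. Up to an added scalar, its matrix is the $k$th block of

$$\tfrac{\varepsilon T}2\{MDM+(\pi_l-\pi_k)N\}.$$

By (10), the first bracket of $\Lambda_t(j;\sigma)$ has mean $\varepsilon\{\Theta_{kj}-(\Theta\pi)_j\}+\bar o(\varepsilon)$. Hence

$$\mathbb E_U\Phi_t(l)=-\tfrac n4(\Theta_{kk}+\Theta_{ll}-2\Theta_{kl})+\bar o(n)=-4I_{kl}(\alpha,\beta)+\bar o(n).$$

Let $Q_i$ be the centred blocks. Lemma 3 b) gives

$$\frac{\operatorname{tr}Q_iQ_j}{T_k^2}=\frac n4\big\{\tau(M_iM_j)^2\tau(D^2)+(\pi_l-\pi_k)^2\tau(N_iN_j)\big\}+\bar o(n)=4I^{ij}+\bar o(n).$$

Neither calculation changes if $\hat\pi$ replaces $\pi$ in the coefficient of $N$. Let $\mathcal G$ require the norm bounds and these approximations, with a tolerance tending to zero sufficiently slowly. Then apply (11).

b) Expose the vectors $u_t$, $t\in J$, one at a time. Each is conditionally uniform on the sphere of a subspace of codimension at most $2h_T$ in its block. Compression to this subspace changes the mean and the right side of (11) by $O(h_T\varepsilon)=o(n)$. Apply the calculation in a) with $s=1/2$ at each step. ∎

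**Lemma 6** *Let $G^*_{st}=\varepsilon\alpha^2T^{-1}(e_{\sigma_s}-\pi)'(e_{\sigma_t}-\pi)$. Then, with the maximum over nonempty sets of times,*

$$\max_{J,J'}\frac{|\mathbf 1_J'(G-G^*)\mathbf 1_{J'}|}{|J|\vee|J'|}=\bar o(\varepsilon).$$

**Proof:** Let $G^0=(M_{st}^2)$ and $\bar G=\mathbb E_UG^0$. Off the diagonal, $\bar G$ is constant on blocks and has entries $O(1/T)$. With overwhelming probability its diagonal is $O(\varepsilon^2)$, because $\tau(P_kM)=O(\varepsilon)$ by Lemma 4. So $\bar G$ is within $O(\varepsilon^2)$ of its block average in operator norm. By (10), removing the row and column means from that block average gives $G^*$, up to entries $\bar o(\varepsilon/T)$.

It remains to bound $G^0-\bar G$. Suppose $|J|,|J'|\le m$. The square root of $\mathbf 1_J'G^0\mathbf 1_{J'}$ is the Frobenius norm of a submatrix of $M$. It is $C$-Lipschitz in $U$, and its mean square is at most $C(m^2/T+m\varepsilon^2)$. By (H), for $x\ge1$ and outside probability $2e^{-x}$,

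$$|\mathbf 1_J'(G^0-\bar G)\mathbf 1_{J'}|\le C\big(m\sqrt x/T+\varepsilon\sqrt{mx/T}+x/T\big).$$

Take $x=3m\log(eT/m)+x_0$, where $n+\log T\ll x_0\ll\varepsilon T$. The right side is $o(\varepsilon)m$, uniformly in $m$. There are at most $(eT/m)^{2m}$ pairs of sets, so the union of the exceptional events is negligible.

Removing row and column means adds terms such as $(|J|/T)\mathbf 1'(G^0-\bar G)\mathbf 1_{J'}$. The case $m=T$ bounds these by $o(\varepsilon)(|J|\vee|J'|)$. ∎

**Proof of Theorem 2:** Write $I=I(\alpha,\beta)$, so that $I\asymp n$.

a) *Initialization.* With overwhelming probability, $G^*$ is feasible in step 1. The projection inequality, Grothendieck's inequality and Lemma 6 give

$$\|\tilde G-G^*\|_F^2\le\langle G-G^*,\tilde G-G^*\rangle\le\frac{C\varepsilon}T\max_{J,J'}|\mathbf 1_J'(G-G^*)\mathbf 1_{J'}|=\bar o(\varepsilon^2).$$

Restricting the centres to be rows at most doubles the $K$-means cost. So the matrix of fitted centres is also at squared distance $\bar o(\varepsilon^2)$ from $G^*$. The $K$ distinct rows of $G^*$ are at squared distance at least $c_0\varepsilon^2/T$ from each other. Therefore $\sigma^{(0)}$ has $\bar o(T)$ errors, up to a relabelling that preserves $\pi$. Step 3 commutes with such a relabelling, so we may ignore it.

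b) *Errors of the ideal scores.* Fix a small $\eta>0$. For an interval $J$, let $k_J(\sigma)$ count the switches of $\sigma$ across adjacent pairs of times that meet $J$. Call $J$ *deceptive* if some path $\tilde\sigma$, differing from $S$ exactly on $J$, satisfies

$$\sum_{t\in J}\{\Phi_t(\tilde\sigma_t)+\eta n\}\ge\log(1/\delta)\{k_J(\tilde\sigma)-k_J(S)\}. \tag{12}$$

Let $\mathcal D$ be the sum of the lengths of all deceptive intervals.

Suppose $|J|\le2h_T$. Given a regular $S=\sigma$, Lemma 5 b) and Markov's inequality bound the probability of (12) on $\mathcal G$ by

$$e^{-|J|(I-\eta n)}\delta^{(k_J(\tilde\sigma)-k_J(\sigma))/2}.$$

The chain agrees with $\sigma$ on $J$ and its neighbours with probability at most $C^{|J|}\delta^{k_J(\sigma)}$. At each end of $J$ that has a neighbour outside $J$, at least one of $\sigma,\tilde\sigma$ switches. Summing over both labellings, an interior interval is deceptive with probability at most $\delta(Ce^{-I+\eta n})^{|J|}$. For an interval containing $1$ or $T$, the factor $\delta$ becomes $\delta^{1/2}$.

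If a longer interval is deceptive, cut it into pieces with lengths between $h_T$ and $2h_T$. Allot each adjacent pair to one piece that it meets. Some piece satisfies (12) with its share of the switches. By the same calculation, such a piece exists with probability at most $Th_T(Ce^{-I+\eta n})^{h_T}$, which is negligible. Consequently,

$$\mathbb E\mathcal D\le CT\delta\,e^{-I+\eta n}. \tag{13}$$

c) *Contraction.* Let $\ell_i$ be the number of errors of $\sigma^{(i)}$. Split the errors of $\sigma^{(i+1)}$ into maximal intervals, and let $m$ be the total length of those that are not deceptive.

Correcting one of these intervals cannot increase the objective of step 3. Since (12) fails on it, replacing $S$ by $\sigma^{(i)}$ in the scores must have raised the contrasts by at least $\eta n$ per time point. The total change is $\varepsilon T/2$ times a bounded number of terms $\pm\mathbf 1_J'G\mathbf 1_{J'}$, with $|J|\le m$ and $|J'|\le\ell_i$. Lemma 6 gives, simultaneously for all $i$,

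$$\eta m\le\bar o(1)(m\vee\ell_i)+Cm\ell_i/T.$$

For a small constant $\eta_0$, it follows that $\ell_i\le\eta_0T$ implies $\ell_{i+1}\le\mathcal D+\ell_i/2$.

If $\mathcal D\le\eta_0T/2$, induction shows that the final number of errors is less than $2\mathcal D+1$, and hence at most $2\mathcal D$. Otherwise it is at most $T\le2\mathcal D/\eta_0$. Negligible events contribute $o(T\delta e^{-I})$ to the expected loss. Now use (13) and let $\eta\downarrow0$. ∎

We turn to the lower bound. Fix $k\ne l$ and a time $t$ with $\sigma_t=k$. Let $\sigma^t$ be the path with this state changed to $l$, and put $L_t=d\mathbb P_{\sigma^t}/d\mathbb P_\sigma$. Let $\Phi^*$ be the contrast $\Phi_t(l)$ of the oracle pair $(A,B)$, with $\hat\pi$ in the coefficient of $B_{tt}$.

**Lemma 7** *There is a rotation invariant variable $\zeta$, tending to zero in $\mathbb P_\sigma$-probability, such that $\log L_t=\Phi^*+n\zeta+\bar o(n)$.*

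**Proof:** For a state $j$, let $J$ be its set of times other than $t$. Put $w=W_{tt}$ and $y=W_{J,t}$, and let $W_J$ be the block indexed by $J$. By (7) and the Schur complement formula, the log predictive density of row $t$ in state $j$ is

$$\log\frac{\gamma(|J|+1)}{\gamma(|J|)}-\frac12\log\det(1+\varepsilon W_J)-\frac{\nu+p+2+|J|}2\log\{1+\varepsilon w-\varepsilon^2y'(1+\varepsilon W_J)^{-1}y\}. \tag{14}$$

We expand this, dropping terms $\bar o(n)$ and terms that do not depend on $j$.

Lemma 4 and (H) give $A_{tt}^2=\bar o(\varepsilon)$. By (H), the $t$th diagonal entries of $AP_jA$ and $AP_jAP_jA$ are within $\bar o(1)$ of their block averages. Lemma 3 b) therefore gives, up to $\bar o(1)$,

$$w=c,\qquad|y|^2=c\pi_j,\qquad y'W_Jy=\tau(W_J^2)=c^2\pi_j+c\pi_j^2.$$

Using $(\log\Gamma)'(x)=\log x+O(1/x)$ and Taylor's formula, the three terms of (14) become

$$\tfrac{\varepsilon p}2\hat\pi_j-\tfrac n4(c^2\pi_j+c\pi_j^2),\qquad-\tfrac{\varepsilon T}2\tau(P_jW)+\tfrac n4(c^2\pi_j+c\pi_j^2),$$

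and

$$\tfrac{\varepsilon T}2(|y|^2-\hat\pi_jw)-\tfrac n2\{y'W_Jy+(w-c-\pi_j)|y|^2-\pi_jw^2/2\}.$$

The last brace equals $c^2\pi_j/2+\bar o(1)$.

Lemma 4 gives $\tau(D_jA)=\bar o(\varepsilon)$ and $\tau(D_jA^2)=\varepsilon c^2\pi_j(\pi_j-|\pi|^2)+\bar o(\varepsilon)$. Also $|y|^2=(AP_jA)_{tt}+\bar o(\varepsilon)$. The sum of the three terms is therefore

$$\tfrac{\varepsilon T}2\{(AD_jA)_{tt}-\tau(D_jA^2)+\hat\pi_jB_{tt}+\hat\pi_j\zeta_0\}+\tfrac n4c^2\pi_j(2\pi_j-1),$$

where $\zeta_0=\tau(A^2)-2\tau(W)+p/T-\varepsilon c^2|\pi|^2$. Apart from $\zeta_0$, this is (6) with $\Theta=c^2\operatorname{diag}\pi$.

It remains to show that $\zeta_0=o_P(\varepsilon)$. We may take $\Sigma$ to be the identity. Condition on the $\Sigma_j$. The Gaussian fourth moment formula and the Poincaré inequality give

$$\tau(A^2)-2\tau(W)+\frac pT=\frac1T\Big\|\sum_j\hat\pi_j(\Sigma_j-1)\Big\|_F^2+\operatorname{var}_{j\sim\hat\pi}\Big(\frac{\operatorname{tr}\Sigma_j}T\Big)+O_P(1/T).$$

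The Wishart fluctuations $E_j=\Sigma_j^{-1}-1$ satisfy

$$\|E_j\|=O_P(\sqrt\varepsilon),\qquad\tau(E_j)=O_P(\varepsilon),\qquad\tau(E_iE_j)=\varepsilon c^21_{i=j}+o_P(\varepsilon).$$

Since $\Sigma_j-1=-E_j+O_P(\varepsilon)$ in operator norm, the right side above is $\varepsilon c^2|\pi|^2+o_P(\varepsilon)$. ∎

The next lemma says that two replicas of the oracle matrices have nothing in common beyond their shrinkage estimates.

**Lemma 8** *In problems a), b) and c), respectively, let $V$ be $Y$, $(q_1,\dots,q_r)$ and $X(X'X)^{-1}X'$. Let $(\alpha,\beta)$ be the constants in Theorem 1. There is a calibrated pair with these constants that is a function of $V$, and*

$$\tau(A^{(1)}A^{(2)})=\alpha+\bar o(1),\qquad\tau(B^{(1)}B^{(2)})=\beta+\bar o(1).$$

**Proof:** In b) and c), use the pairs of Lemma 2. In a), choose uniformly bounded continuous functions that converge sufficiently slowly to $m_1$ and $m_2$ in $L^2(F)$. Apply them to $Y$ and centre the results. This pair is calibrated by Lemma 1.

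For the two traces, it suffices to prove convergence in the sense $\Rightarrow$.

b) The replicas have independent Bartlett factors $R$. The means of the traces converge to $\alpha$ and $\beta$ by (8), and (G) applies.

c) Given $V$, the restrictions of $W^{(1)}$ and $W^{(2)}$ to its range are independent rotation invariant Wishart matrices. By (H), we may replace the restriction of $A^{(1)}$ or $B^{(1)}$ by the mean of its eigenvalues. These means tend to $1-c$ and $-c(1-c)$. Together with the values $-c$ and $c^2$ on the kernel, this gives $\alpha_0$ and $\beta_0$.

a) We treat $A$, the proof for $B$ being identical. Write $Y=\sum_{i\le r}y_iv_iv_i'$, and let $X_0=\sum_{i\le r}\sqrt{Ty_i}\,v_ie_i'$ be the corresponding $T\times p$ matrix. Under $\mathbb P_0$ and given $Y$, the matrix $W$ has the law of

$$W(O)=X_0O\Sigma^{-1}O'X_0'/T,$$

where $O$ has density $\varphi(O)\propto e^{-T\operatorname{tr}W(O)/2}$ with respect to Haar measure on the orthogonal group of $\mathbb R^p$. We compare this law with its average over rotations that mix nearby eigenvalues.

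Fix an accuracy $x>0$, and then small powers of two $\theta$ and $\eta<\theta$, in this order. Divide a bounded interval $[\theta,C)$, with $C$ above the spectrum of $Y$ on $\mathcal N$, into dyadic intervals $b$ of length $\eta$. Keep those with $F(b)\ge\theta\eta$. The remaining part of $(0,\infty)$ has mass at most $\theta'=F((0,\theta))+C\theta$.

Let $\Pi_b$ be the spectral projection of $Y$ for $b$. Let $\tilde O$ rotate the coordinates $\{i:y_i\in b\}$ by an independent Haar rotation for each kept $b$. With $\bar y_b$ the mean eigenvalue in $b$,

$$\tau(W(O))-\mathbb E_{\tilde O}\tau(W(\tilde OO))=\sum_b\tau\big(\Pi_b(1-\bar y_bY^{-1})W(O)\big),$$

where $Y^{-1}$ is the inverse on the range of $Y$.

By the proof of Lemma 1, the right side converges in the sense $\Rightarrow$. Put $\omega(y)=(c+m_1(y))/y$, and let $\omega_b$ be its $F$-average on $b$. Since $y$ has been centred on each interval, the limit has modulus at most

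$$\eta\sum_b\int_b|\omega-\omega_b|\,dF.$$

For fixed $\theta$, this is $o(\eta)$ as $\eta\downarrow0$, by martingale convergence.

Thus, for any $\kappa>0$ and all sufficiently small $\eta$, Jensen's inequality gives

$$\varphi(O)\le e^{\kappa\eta T^2}\,\mathbb E_{\tilde O}\varphi(\tilde OO) \tag{15}$$

on $\mathcal N$, outside an event of probability $e^{-c_0T^2}$. Outside a further event of this kind, each kept interval contains at least $\theta\eta T/2$ eigenvalues.

Up to $O(\sqrt\eta)$ in operator norm, replacing $O$ by $\tilde OO$ conjugates $W(O)$ by the corresponding rotation of the $v_i$. Fix $Y$ and the second replica. Under the averaged law on the right of (15), (H) shows that

$$\Big|\tau(A^{(1)}A^{(2)})-\sum_b\frac{\tau(\Pi_bA^{(1)})\tau(\Pi_bA^{(2)})}{\tau(\Pi_b)}-\tau(\Pi_{\{0\}}A^{(1)}A^{(2)})\Big|\le x+C(\theta'+\sqrt\eta) \tag{16}$$

fails with probability at most $2e^{-c_1x^2\theta\eta T^2}$. Here $c_1$ does not depend on $x,\theta,\eta$. Choose $\kappa<c_1x^2\theta$. By (15), inequality (16) then fails under the true law with probability at most $e^{-c_0T^2}$ on $\mathcal N$.

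By the proof of Lemma 1, the two subtracted terms converge in the sense $\Rightarrow$ to

$$\sum_b\frac{(\int_bm_1dF)^2}{F(b)}+F(\{0\})m_1(0)^2.$$

For small $\eta$, this is within $x+C\theta'$ of $\alpha_H$, again by martingale convergence. Both $x$ and $\theta'$ can be made arbitrarily small. ∎

From now on, let $(k,l)$ attain the minimum in $I=I(\alpha,\beta)$. The likelihood ratio based on $V$ is $\bar L_t=\mathbb E_\sigma(L_t\mid V)$. For $x>0$, put

$$I_x=\frac{(xn+4I)^2}{16I},\qquad\mu(V)=\mathbb P_U(\bar L_t\ge e^{xn/2}).$$

Note that $I_x/I\to1$ as $x\downarrow0$.

**Lemma 9** *For all fixed $x,\eta>0$, we have $\mathbb P_\sigma(\mu(V)\ge e^{-I_x-\eta n})\to1$, uniformly over regular paths.*

**Proof:** Let $\Phi$ be the contrast of the pair in Lemma 8, and put $\Psi=\Phi^*-\Phi$. Let $I'=I_{kl}(c,c^2)-I\ge0$.

By Lemmas 5 a) and 8, the logarithmic moment generating function of $(\Phi,\Psi^{(1)},\Psi^{(2)})$ under $\mathbb E_U$ agrees on $\mathcal G$, up to $o(n)$, with that of three independent variables with laws

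$$N(-4I,8I),\qquad N(-4I',8I'),\qquad N(-4I',8I').$$

The Gärtner–Ellis theorem gives the corresponding large deviation principle at speed $n$ for these variables divided by $n$. It also holds conditionally on any block invariant event whose probability is bounded away from zero. The case $I'=0$ is included.

Suppose the assertion fails. Along a subsequence, the invariant event $\mathcal E=\{\mu(V)<e^{-I_x-\eta n}\}$ then has probability bounded away from zero. Put $\mathcal A=\mathcal E\cap\{\Phi>xn\}$, which depends only on $V$. For $\eta_T\to0$ sufficiently slowly, put

$$\rho=\mathbb P_\sigma\big(\Psi>4I'-\eta_Tn,\ \log L_t\ge\Phi^*-\eta_Tn\ \big|\ V\big).$$

The large deviation principle gives

$$\mathbb P_\sigma(\mathcal A)\le e^{-I_x+o(n)},\qquad\mathbb E_\sigma1_{\mathcal A}\rho\ge e^{-I_x-4I'-o(n)},\qquad\mathbb E_\sigma1_{\mathcal A}\rho^2\le e^{-I_x-8I'+o(n)}.$$

For the second bound, condition on $\mathcal E$ and on the invariant event $|\zeta|\le\eta_T/2$, and use Lemma 7. For the third, write $\rho^2$ as a conditional probability for two replicas.

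By the Paley–Zygmund inequality, applied conditionally on $\mathcal A$,

$$\mathbb P_\sigma(\mathcal A,\ \rho\ge e^{-4I'-o(n)})\ge e^{-I_x-o(n)}.$$

On this event, $\bar L_t\ge\rho\,e^{xn+4I'-2\eta_Tn}\ge e^{xn/2}$. On the other hand, invariance gives

$$\mathbb P_\sigma(\mathcal E,\ \bar L_t\ge e^{xn/2})=\mathbb E_\sigma1_{\mathcal E}\mu(V)\le e^{-I_x-\eta n}.$$

This is a contradiction. ∎

**Proof of Theorem 1:** The upper bound in (5) and assertion i) follow from Theorem 2 and Lemma 2, with $d$ arbitrarily large in problem a). They are uniform in the baseline, because in each problem the law of $(S,M,N)$ does not depend on it.

For the lower bounds, it suffices to consider rules based on the statistic $V$ of Lemma 8. In c) this is the restriction imposed. In a), average the rule over $X\mapsto XO$.

In b), the group of upper triangular matrices with positive diagonal is amenable. It acts transitively on the baselines, and $V$ is a maximal invariant. The Hunt–Stein theorem [1] says that, for an amenable group and a dominated invariant problem with finitely many actions, restricting to invariant randomized rules does not change the minimax risk. Its proof, by weak-star limits of group averages, applies to our risks, which are integrals of the rule against integrable functions of $X$. We use it for the losses $\ell$ and $1_{\ell>0}$.

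Let $\mathcal T(\sigma)$ be the set of even $t<T$ with $(\sigma_{t-1},\sigma_t,\sigma_{t+1})=(l,k,k)$. For such $t$,

$$\mathbb P(S=\sigma^t)/\mathbb P(S=\sigma)=a_{ll}/a_{kk}\ge a_0. \tag{17}$$

Call $\sigma$ *good* if it is regular, every state occurs at no fewer than $c_0T$ odd times, and $|\mathcal T(\sigma)|\ge c_0T\delta$. The count $|\mathcal T(S)|$ has mean of order $T\delta$. Its summands have covariance at most $C\delta^2(1-a_0\delta)^{j-2}$ at lag $j\ge2$, so its variance is $O(T\delta)$. The counts at odd times have variance $O(T/\delta)=o(T^2)$. Hence $S$ is good with probability tending to one.

*Expected loss.* Relabel $\hat S$ so that it agrees best with $S$ at the odd times, and call the result $\tilde S$. Suppose $S$ has the same states at odd times as some good path. If $\ell(\hat S,S)<c_0T/2$, this relabelling is the optimal one. In all cases, therefore, $\tilde S$ has at most $C\ell(\hat S,S)$ errors.

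The rule $\tilde S$ is the same function of $V$ under $\sigma$ and $\sigma^t$. Thus

$$\mathbb P_\sigma(\tilde S_t\ne k)+\mathbb P_{\sigma^t}(\tilde S_t\ne l)\ge\mathbb P_\sigma(\bar L_t\ge1)\ge\mathbb E_\sigma\mu(V).$$

Multiply by $\mathbb P(S=\sigma)$ and sum over good $\sigma$ and $t\in\mathcal T(\sigma)$. By (17) and Lemma 9,

$$\mathbb E\,\ell(\hat S,S)\ge c_0T\delta\,e^{-I_x-\eta n}.$$

Letting $x,\eta\downarrow0$ proves (5).

*Exact recovery.* Fix a good $\sigma$. Both $\mathbb P_\sigma$ and $\mathbb P_{\sigma^t}$ are invariant under the block rotations that fix $e_t$. We may therefore choose $\bar L_t$ so that, after rotation by $U$, it depends only on $V$ and $u_t=U'e_t$. By symmetry, the function is the same for all $t$ in state $k$.

For $s\ne t$ in that state, $(u_s,u_t)$ is a uniform orthonormal pair. On the sphere of $\mathbb R^m$, averaging over the equator orthogonal to a point is an operator of norm $1/(m-1)$ on the $L^2$ functions with mean zero; see, for example, [15]. Given $V$, the indicators of the events $\{\bar L_t\ge e^{xn/2}\}$ therefore have mean $\mu(V)$ and covariances at most $\mu(V)/(T_k-1)$.

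By Chebyshev's inequality, the conditional probability that none of these events occurs for $t\in\mathcal T(\sigma)$ is at most $2/(|\mathcal T(\sigma)|\mu(V))$. Under the assumption of ii), and for small $x$, this tends to zero in probability by Lemma 9.

If one of the events occurs, (17) shows that the posterior probability of the true path given $V$ is at most $a_0^{-1}e^{-xn/2}$. Any value of $\hat S$ has zero loss for at most $K!$ paths. Hence, uniformly over rules based on $V$,

$$\mathbb P(\ell(\hat S,S)=0)\le o(1)+K!\,a_0^{-1}e^{-xn/2}\to0.$$

This proves ii). ∎
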